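# Optimal Context Memory via Exponential Smooths

Claude

*Autonomous unpublished manuscript*

## Abstract

Low Rank Multi-View Learning (LR-MVL) replaces the context of a word by a few exponential smooths, whose rates are fixed before any text is seen. We determine how much this loses when the text comes from a hidden Markov model (HMM). For lazy $k$-state chains with relaxation time $\tau$, $O(k\ln\tau\ln(k/\varepsilon))$ smooths reproduce, to accuracy $\varepsilon$, all canonical correlations between the infinite contexts and all optimal linear estimates of the hidden state. No rank or conditioning assumption is needed. For chains sampled from continuous time the number required is asymptotic to $(k/\pi^2)\ln\tau\ln(1/\varepsilon)$, and no fixed bank of linear filters improves on this constant. For reversible chains $k$ can be replaced by 2, however many states there are. When emissions are noisy, a polylogarithmic number of oscillating smooths suffices for every mixing $k$-state HMM.

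## 1 Introduction and Related Work

A context-specific word embedding has to compress an unbounded context into a short vector. LR-MVL, due to Dhillon, Foster and Ungar [1], does this with about six exponential smooths on each side of the word, followed by Canonical Correlation Analysis (CCA). Their theory covers explicit windows of words, and the passage to smooths is supported only by experiment. This leaves open how much information the smooths discard, how many are needed, and whether other filters would do better.

Earlier guarantees for compressing a context are of two main kinds:

1. *Windows.* Growing windows give consistent linear predictors for HMMs [2] and logarithmic regret against the Kalman filter [3]. The window must be as long as the memory of the optimal filter, which can be of order $\tau$. Shorter windows suffice for next-word log loss with an unrestricted predictor [4], but not for estimating a slowly changing state.

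2. *Fixed filter banks.* A few fixed filters approximate every system whose poles lie in a suitable known region. This underlies rational orthogonal bases [5], Zolotarev bounds [6] and spectral filtering [7, 8]. Sharp counts are also known for a given power-law memory [9]. The closest work is SLIP [10], which competes with the Kalman filter under the assumption that the filter's own closed-loop matrix is diagonalizable with real eigenvalues.

The second approach does not apply directly to HMMs, for three reasons: 1) the poles of the optimal filter are not the eigenvalues of the chain, and they move with the emissions and the dictionary; 2) they are generally complex; and 3) knowing where they lie gives no error bound without control of conditioning.

In this paper we resolve all three difficulties. We show that the spectral density of the embedded text is invertible in a sector determined by the hidden chain alone, with bounds independent of all dimensions. A duality argument turns this into a bound on prediction error, and a family of cyclic chains gives a matching lower bound.

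Several ingredients are classical. The angle $\pi/k$ goes back to Dmitriev and Dynkin [11], and a version for correlations appears in [12]. Assumption 1 below describes a class of contractions studied by Arlinskii [13], who also related it to sectorial semigroups. Duality through the inverse spectral density is standard in prediction theory [14], and our estimates of Blaschke products are of Zolotarev type [6].

Section 2 fixes notation. Section 3 states the results and the algorithm, and Section 4 evaluates the rates used in [1]. Section 5 concludes. All proofs are in the supplementary material.

## 2 Brief Review: Linear Prediction and CCA for HMMs

Let $(H_t,w_t)_{t\in\mathbb Z}$ be the states and words of a stationary finite HMM with stationary law $\pi>0$. Let $x_t\in\mathbb R^d$ be the centered embedding of $w_t$ under an arbitrary dictionary. Indicator vectors are allowed, as is the LR-MVL eigenfeature dictionary.

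For random variables write $\|Y\|^2=\mathbb E|Y|^2$, and let $\Pi_{\mathcal U}$ be the orthogonal projection onto $\mathcal U$. Let $\mathcal P_t$, $\mathcal F_t$ and $\mathcal X$ be the closed spans of the coordinates of $x_j$ for $j\le t$, for $j\ge t$, and for all $j$. The canonical correlations between $\mathcal U$ and $\mathcal V$ are the singular values of $\Pi_{\mathcal U}\Pi_{\mathcal V}$.

The transition matrix $P$ acts on the complex mean-zero functions in $L^2(\pi)$. Inner products are conjugate-linear in the first argument. We use three properties of a chain.

- It is *lazy* if $P(h,h)\ge1/2$ for every $h$.
- Its *relaxation time* is at most $\tau$ if $\mathrm{Re}\langle g,(I-P)g\rangle\ge\|g\|^2/\tau$ for all $g$.
- Its *cycle length* is at most $k$ if the flow $\pi(h)P(h,h')$ is a nonnegative combination of directed cycles of length at most $k$. For a rate matrix $Q$ we use the off-diagonal flow.

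Every $k$-state chain has cycle length at most $k$, and every reversible chain has cycle length at most 2. Throughout, $k,\tau\ge2$ and $0<\varepsilon\le1/2$. The letters $C,C_0,c_0$ denote positive absolute constants, and $C,c_0$ may change from line to line.

## 3 Context Memory from Exponential Smooths

### 3.1 Filter Banks

A *bank* of size $m$ consists of real sequences $\phi_1,\dots,\phi_m\in\ell^2(\mathbb N_0)$. Its left view $\mathcal L_t$ is spanned by the coordinates of the vectors $\sum_{j\ge0}\phi_i(j)x_{t-j}$. Its right view $\mathcal R_t$ uses $x_{t+j}$ instead. The smooth with rate $\alpha$ is $\phi(j)=\alpha(1-\alpha)^j$.

**Definition 1.** *A bank is $\varepsilon$-sufficient for an HMM and a dictionary if the following hold for centered labels $Y$.*

*(a) If $Y$ is a function of $(H_t,w_t)_{t\ge0}$, then $\|\Pi_{\mathcal P_0}Y-\Pi_{\mathcal L_0}Y\|\le\varepsilon\|Y\|$. The same holds with time reversed.*

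*(b) If $Y$ is a function of $(H_0,w_0)$, then $\|\Pi_{\mathcal X}Y-\Pi_{\mathcal L_{-1}+\mathrm{span}(x_0)+\mathcal R_1}Y\|\le\varepsilon\|Y\|$.*

A linear model on the views thus has squared error within $\varepsilon^2\,\mathrm{Var}\,Y$ of the best linear model on the whole context. Part (a) also gives
$$\|\Pi_{\mathcal P_{-1}}\Pi_{\mathcal F_1}-\Pi_{\mathcal L_{-1}}\Pi_{\mathcal R_1}\|\le2\varepsilon .$$
So CCA between the two views recovers every canonical correlation of the infinite contexts to within $2\varepsilon$.

### 3.2 Theoretical Properties of Exponential Smooths

Let $\mathcal E(g)=\|g\|^2-\|Pg\|^2$, the variance of $g(H_1)$ left unexplained by $H_0$.

**Assumption 1.** *For some $\gamma\in(0,\pi/2]$ and all $g$, $\;2|\mathrm{Im}\langle g,Pg\rangle|\le\cot\gamma\cdot\mathcal E(g)$.*

The angle $\gamma$ measures how close the chain is to being reversible.

**Assumption 2.** *For some $T\ge2$, $T'\ge1$ and all $g$, $\;\|(I+P)g\|^2\le T\mathcal E(g)$ and $\|(I-P)g\|^2\le T'\mathcal E(g)$.*

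Here $T$ bounds how long a feature of the state can persist, and $T'$ how long it can alternate in sign. Every chain with $\|P\|<1$ satisfies both assumptions for some constants. Neither assumption involves the emissions or the dictionary.

**Lemma 1.** *A lazy chain with relaxation time at most $\tau$ satisfies Assumption 2 with $T=4\tau$ and $T'=1$. Assumption 1 holds with*

- *$\gamma=\pi/2$ if the chain is reversible;*
- *$\gamma=\pi/k$ if $P=e^Q$ and $Q$ has cycle length at most $k$;*
- *$\gamma=\pi/(2k)$ if $P$ is lazy and has cycle length at most $k$.*

**Theorem 1.** *Let $0<\delta<\gamma$. There is an explicit bank of at most*
$$\frac{\ln(TT')+C}{\pi\delta}\left(\ln\frac1\varepsilon+C\ln\frac1{\delta(\gamma-\delta)}\right)$$
*smooths that is $\varepsilon$-sufficient for every HMM satisfying Assumptions 1 and 2, with every dictionary. Its rates lie in $(0,2)$, and in $(0,1]$ if $T'=1$.*

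The next theorem shows that no other filters do better.

**Theorem 2.** *For each class below of lazy HMMs with relaxation time at most $\tau$, let $m^*$ be the least size of any bank that is $\varepsilon$-sufficient for the whole class and all dictionaries.*

| Class | $m^*$ |
|---|---|
| $k$ states, $P=e^Q$ | $(1+o(1))\,\frac{k}{\pi^2}\ln\tau\ln\frac1\varepsilon$ |
| reversible, any number of states | $(1+o(1))\,\frac{2}{\pi^2}\ln\tau\ln\frac1\varepsilon$ |
| $k$ states | $\Theta\left(k\ln\tau\ln\frac1\varepsilon\right)$ |

*In the first two rows $k$ is fixed, while $\tau\to\infty$ and $\varepsilon\to0$ at any relative speed. The third holds with absolute constants for $\tau\ge Ck^3$ and $\varepsilon\le1/(Ck)$. Smooths with rates in $(0,1]$ attain all three bounds.*

For $k\ge3$ the optimal predictors in the lower bound oscillate. Even so, allowing oscillating filters in the bank does not improve the leading constant.

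### 3.3 Chains That Are Not Lazy

A general chain can be nearly periodic. To cover it we allow complex rates in conjugate pairs, counting each pair as two real filters.

**Assumption 3.** *For some $\sigma\in(0,1]$, $\;\mathbb E\,\mathrm{Cov}(x_0\mid H_0)\succeq\sigma\,\mathrm{Cov}(x_0)$.*

This holds for every dictionary if each word is, with probability $\sigma$, an independent draw from the unigram distribution.

**Theorem 3.** *There is a bank of at most $C\sigma^{-1}k^4\ln\tau\,\ln\frac{k\tau}{\sigma\varepsilon}$ complex smooths that is $\varepsilon$-sufficient whenever the cycle length is at most $k$, $\|P^{\tau}\|\le1/2$ for the integer $\tau$, and Assumption 3 holds.*

Fast mixing alone is not enough, so Assumption 3 cannot be dropped.

**Proposition 1.** *There is an 8-state HMM with $P^3=0$ on mean-zero functions for which every bank that is $\varepsilon$-sufficient for all dictionaries has size $\Omega(1/\varepsilon)$.*

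### 3.4 The Algorithm

Algorithm 1 gives the bank of Theorem 1. It can be used as the smoothing step of LR-MVL. Since the theorem holds for every dictionary, it applies at every outer iteration.

---
**Algorithm 1** Choosing and applying the smooths

1. **Input:** $T,T',\gamma,\delta,\varepsilon$ and the embedded text $(x_t)$.
2. Set $\nu=\left\lceil\left(\ln\frac1\varepsilon+C\ln\frac1{\delta(\gamma-\delta)}\right)/(\pi\delta)\right\rceil$.
3. Take all points $a=e^{j/\nu}$, $j\in\mathbb Z$, that lie in $[1/T,T']$.
4. Add $C_0\nu$ further distinct points in each of $[1/T,2/T]$ and $[T'/2,T']$.
5. For each point $a$, run a smooth of rate $\alpha=2a/(1+a)$ in each direction.
6. **Output:** for each token, its left smooths, its own embedding and its right smooths.
---

Because the features do not depend on the model, ordinary regression learns to use them.

**Corollary 1.** *Take a lazy HMM with cycle length at most $k$ and relaxation time at most $\tau$, and a dictionary with $\mathrm{Cov}(x_0)=I$. Let $Y_t\in[-1,1]$ be a fixed function of $(H_{t+j},w_{t+j})_{j\ge0}$, revealed after it is predicted. Over $n$ tokens, online regression on the smooths has expected total squared error within*
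$$O\big(kd\,\ln\tau\,\ln(kn)\ln(n\tau)\big)$$
*of the best affine predictor that knows the model and sees all of $x_t,x_{t-1},\dots$*

## 4 Results for the LR-MVL Rates

For reversible chains there is a bound with no unspecified constants.

**Proposition 2.** *Let $P$ be reversible with spectrum in $[0,\rho]$ on mean-zero functions, where $0<\rho<1$. For distinct rates $\alpha_j=1-\lambda_j\in(0,1]$ put*
$$\eta=\max_{0\le\mu\le\rho}\ \prod_j\left|\frac{\mu-\lambda_j}{1-\lambda_j\mu}\right|.$$
*Then $\|\Pi_{\mathcal P_0}Y-\Pi_{\mathcal L_0}Y\|^2\le\frac{\eta^2}{1-\eta^2}\|Y\|^2$ for every $Y\in\mathcal F_1$.*

The experiments in [1] use the rates $0.005,0.01,0.05,0.1,0.5,0.9$. Table 1 evaluates the product for them.

| Range of $\mu$ | 0–.1 | .1–.5 | .5–.9 | .9–.95 | .95–.99 | .99–.995 |
|---|---|---|---|---|---|---|
| Maximum | .04 | .04 | .08 | .02 | .06 | .02 |

Table 1: The product in Proposition 2, rounded to two decimals.

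Thus $\eta<0.085$ for $\rho=0.995$. For every such HMM, these six smooths lose less than 0.8% of the variance of any linear function of the right context. The same bound for a window of length $h$ has $\eta=\rho^h$, and needs about 490 words.

## 5 Summary and Conclusion

A geometric ladder of exponential smooths is an asymptotically optimal fixed linear memory for lazy HMMs. Its size is governed by the irreversibility of the chain and the logarithm of its time scale, and is unaffected by the vocabulary or the conditioning of the emissions.

As in [1], our benchmark is the best linear model, which can be weaker than the Bayes filter. We have not determined the leading constant for general lazy chains, or the best power of $k$ in Theorem 3.

# Supplementary Material

## A Proof of Lemma 1

Put $\mathcal D(g)=\mathrm{Re}\langle g,(I-P)g\rangle$. If $P$ is lazy then $\|2P-I\|\le1$, which rearranges to $\|(I-P)g\|^2\le\mathcal D(g)$. Hence
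$$\mathcal E(g)=2\mathcal D(g)-\|(I-P)g\|^2\ge\mathcal D(g),$$
and Assumption 2 follows with $T=4\tau$, $T'=1$.

A reversible $P$ is self-adjoint, so $\gamma=\pi/2$.

On a cycle of length $\ell\le k$, the form $\sum_i\bar g_i(g_i-g_{i+1})$ is diagonal in the Fourier basis, with eigenvalues $1-e^{2\pi ij/\ell}$. These satisfy $|\mathrm{Im}|\le\cot(\pi/k)\,\mathrm{Re}$. Summing over cycles gives $|\mathrm{Im}\langle g,Pg\rangle|\le\cot(\pi/k)\mathcal D(g)$. The lazy case follows because $2\cot(\pi/k)\le\cot(\pi/(2k))$.

If $P=e^Q$, the same argument bounds $|\mathrm{Im}\langle g,Qg\rangle|$ by $\cot(\pi/k)\mathcal D_Q(g)$, where $\mathcal D_Q(g)=-\mathrm{Re}\langle g,Qg\rangle$. Put $g_t=e^{tQ}g$. Duhamel's formula and Cauchy–Schwarz give
$$|\langle g,(P-P^*)g\rangle|=\Big|\int_0^1\langle g_{1-t},(Q-Q^*)g_t\rangle\,dt\Big|\le2\cot\tfrac\pi k\int_0^1\mathcal D_Q(g_t)\,dt=\cot\tfrac\pi k\;\mathcal E(g).\qquad\blacksquare$$

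## B Reduction to an Angle Between Subspaces

The pair $Z_t=(H_t,w_t)$ is a Markov chain with transition operator $P\oplus0$, which inherits Assumptions 1 and 2. From now on $P$ denotes this operator. Discard redundant coordinates and whiten, so that $\mathrm{Cov}(x_0)=I$. Then $F:a\mapsto a^\top x_0$ is an isometry from $\mathbb C^d$ into the mean-zero functions of $Z_0$. Define
$$\Phi(z)=(I-zP)^{-1}+(I-P^*/z)^{-1}-I=(I-P^*/z)^{-1}(I-P^*P)(I-zP)^{-1}\tag{1}$$
and $S(z)=F^*\Phi(z)F$. On the unit circle $S$ is continuous and positive definite. Under Assumption 2 this follows from $\|P\|<1$. Under Assumption 3 the emission noise gives $S\succeq\sigma I$.

Identify $\sum_jc_j^\top x_{-j}$ with $c(z)=\sum_jc_jz^j$, and let $\int$ denote the average over the circle. The covariance of two such variables is $\int c^*Sc'$. The covariance of $c$ with $g(Z_0)$ is $\int c^*q_g$, where $q_g=F^*\Phi g$.

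The past $\mathcal P_0$ becomes the vector Hardy space $H^2$. Let $H^2_-$ be its complement in unweighted $L^2$. Smooths with distinct decays $\lambda_j=1-\alpha_j$, closed under conjugation, span the unweighted complement
$$K_B=H^2\ominus BH^2,\qquad B(z)=\prod_j\frac{z-\lambda_j}{1-\bar\lambda_jz}.$$

Write $\langle q,p\rangle_*=\int q^*S^{-1}p$. Then $\|q_g\|_*=\|\Pi_{\mathcal X}\,g(Z_0)\|\le\|g\|$.

**Lemma 2.** *Let $\eta\le1/2$. Suppose that, for the model and for its time reversal,*
$$|\langle q,Bp\rangle_*|\le\eta\|q\|_*\|p\|_*,\qquad|\langle q_g,Bp\rangle_*|\le\eta\|g\|\,\|p\|_*\tag{2}$$
*for all $p\in H^2$, $q\in H_-^2$ and $g$. Then the bank is $4\eta$-sufficient.*

*Proof.* For (a), let $c$ represent $\Pi_{\mathcal P_0}Y-\Pi_{\mathcal L_0}Y$, and let $e=\|Sc\|_*$ be the norm of this variable. Put $g=\mathbb E[Y\mid Z_0]$. The Markov property gives $e^2=\langle Sc,q_g\rangle_*$.

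Since $c$ is uncorrelated with the smooths, $Sc=q+Bp$ with $q\in H^2_-$ and $p\in H^2$. Since $c\in H^2$, we have $\langle q,Sc\rangle_*=\int q^*c=0$. Therefore $\|q\|_*^2=-\langle q,Bp\rangle_*$, and
$$\|q\|_*\le\eta\|p\|_*,\qquad e^2=\|p\|_*^2-\|q\|_*^2\ge(1-\eta^2)\|p\|_*^2.\tag{3}$$
Thus $e^2=\langle q+Bp,q_g\rangle_*\le2\eta\|p\|_*\|g\|\le4\eta e\|Y\|$.

For (b), define $c$ and $e$ from the two-sided projections. Now $Sc=u+u'$, where $u\in zBH^2$ and $u'$ lies in the image of $zBH^2$ under $z\mapsto1/z$. As $u'\in H^2_-$, (2) gives $e^2\ge(1-\eta)(\|u\|_*^2+\|u'\|_*^2)$. Using (2) in both time directions gives $e^2\le\eta\|g\|(\|u\|_*+\|u'\|_*)$. Hence $e\le2\eta\|g\|$. $\blacksquare$

## C The Spectral Density off the Circle

In Sections C and D, $\lesssim$ hides a factor $(\delta(\gamma-\delta))^{-C}$. Put
$$z=\frac{1-s}{1+s},\qquad M=(I-P)(I+P)^{-1},\qquad X=\mathrm{Re}\,M=\tfrac12(M+M^*).$$
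For $u=(I+P)g$ we have $\langle u,Mu\rangle=\mathcal E(g)-2i\,\mathrm{Im}\langle g,Pg\rangle$. So the assumptions say
$$|\mathrm{Im}\langle u,Mu\rangle|\le\cot\gamma\,\|u\|_X^2,\qquad X\succeq I/T,\qquad\mathrm{Re}\,M^{-1}\succeq I/T',\tag{4}$$
where $\|u\|_X^2=\langle u,Xu\rangle$. Time reversal replaces $M$ by $M^*$ and preserves (4).

Regard $\Phi$ and $S$ as functions of $s$. Substitution in (1) gives $\Phi=\frac{1-s^2}2\Psi$, where
$$\Psi(s)=(M+s)^{-1}+(M^*-s)^{-1}=2(M^*-s)^{-1}X(M+s)^{-1}.\tag{5}$$
Let $r_0=1/(8T)$ and $r_1=8T'$. Define
$$\Omega=\{|\mathrm{Re}\,s|\le|s|\sin\delta\}\cup\{|s|\le r_0\}\cup\{r_1\le|s|\le\infty\},\qquad|a|_r^2=\langle a,\Phi(ir)a\rangle .$$

**Lemma 3.** *The function $\Phi$ is analytic on $\Omega$. For $s\in\Omega$ with $|s|=r$,*

*(i) $|\langle a,\Phi(s)b\rangle|\lesssim|a|_r|b|_r$;*

*(ii) $|\langle a,\Phi(s)a\rangle|\gtrsim|a|_r^2$.*

*For all $r,r'\in(0,\infty)$,*

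*(iii) $|a|_r\lesssim\max(r/r',r'/r)\,|a|_{r'}$.*

*Proof.* **Resolvent bounds.** Write $M=X^{1/2}(I+iJ)X^{1/2}$, with $J$ Hermitian and $\|J\|\le\cot\gamma$. For $|\theta|\le\delta$,
$$\mathrm{Re}\big(e^{i\theta}\langle u,Mu\rangle\big)\ge\frac{\sin(\gamma-\delta)}{\sin\gamma}\|u\|_X^2,\qquad|\langle u,Ma\rangle|\le\frac{\|u\|_X\|a\|_X}{\sin\gamma}.\tag{6}$$
If $|\arg s|\le\pi/2+\delta$, then $\mathrm{Re}(e^{i\theta}s)\ge0$ for one of $\theta=\pm\delta$. So $M+s$ is invertible. The vector $u=M(M+s)^{-1}a$ satisfies $(M+s)u=Ma$. Pairing this with $u$ and using (6) gives, in the operator norm induced by $\|\cdot\|_X$,
$$\|M(M+s)^{-1}\|_X\le\frac1{\sin(\gamma-\delta)},\qquad\|s(M+s)^{-1}\|_X\le\frac2{\sin(\gamma-\delta)}.\tag{7}$$
For two such points $s,s'$ it follows that
$$\|(M+s)^{-1}a\|_X\lesssim\max(1,|s'|/|s|)\,\|(M+s')^{-1}a\|_X.\tag{8}$$
By (5), $|a|_r^2=(1+r^2)\|(M+ir)^{-1}a\|_X^2$. So (8) gives (iii).

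**The sector.** Let $s=\pm ire^{i\theta}$ with $|\theta|\le\delta$. Then $(1+r^2)\cos\delta\le|1-s^2|\le1+r^2$. The product formula in (5), with (8) applied at $s$ and $-\bar s$, gives (i).

For (ii), put $u=(M+s)^{-1}a$ and $u'=(M^*-s)^{-1}a$. Then
$$\langle a,\Psi(s)a\rangle=\overline{\langle u,Mu\rangle}+\langle u',Mu'\rangle+\bar s\,(\|u\|^2-\|u'\|^2).$$
Multiplication by $e^{i\theta}$ makes the last term purely imaginary. By (6), the real part is then $\gtrsim\|u\|_X^2$. Now (8) gives (ii).

**The two discs.** Since $X^{1/2}M^{-1}X^{-1/2}=(I+iJ)^{-1}X^{-1}$,
$$\|M^{-1}\|_X\le\|X^{-1}\|.\tag{9}$$
For $|s|\le r_0$ we therefore have $(M+s)^{-1}=(I+\Delta)M^{-1}$ with $\|\Delta\|_X\le1/7$. By (5),
$$\|\Psi(0)^{-1/2}\Psi(s)\Psi(0)^{-1/2}-I\|\le(8/7)^2-1<1/3,$$
which gives (i) and (ii). The substitution $(P,z)\mapsto(-P,-z)$ preserves $\Phi$ and sends $(M,s)$ to $(M^{-1},1/s)$. This handles $|s|\ge r_1$. $\blacksquare$

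Put $W_r=S(ir)^{-1/2}$. Apply Lemma 3 to vectors in the range of $F$. It shows that $S(s)$ is invertible on $\Omega$, and that for $|s|=r$,
$$\|W_r^{-1}S(s)^{-1}W_r^{-1}\|\lesssim1,\qquad\|g^*\Phi(s)FW_r\|\lesssim|g|_r.\tag{10}$$

## D Proof of Theorem 1

Let $\Sigma=\{r_0\le|s|\le r_1,\ \mathrm{Re}\,s\ge|s|\sin\delta\}$, with boundary $\Gamma$. Put $V_r=W_r/\sqrt{1+r^2}$.

**Step 1: an embedding inequality.** We claim that every vector polynomial $p$ in $z$ satisfies
$$\int_\Gamma\|V_{|s|}\,p(s)\|^2\,|ds|\lesssim\|p\|_*^2.\tag{11}$$
Fix $s\in\Gamma$, and put $r=|s|$ and $\psi(\zeta)=\zeta^4/(1+\zeta)^8$. Cauchy's formula in the right half-plane gives
$$p(s)\psi(s/r)=\frac1{2\pi}\int_{\mathbb R}\frac{p(i\omega)\psi(i\omega/r)}{s-i\omega}\,d\omega .$$
Let $t=\max(|\omega|/r,r/|\omega|)$. We have $|\psi(s/r)|\ge2^{-8}$, $|\psi(i\omega/r)|\le t^{-4}$ and $|s-i\omega|\ge r\sin\delta$. Also $\|V_ry\|\lesssim t^2\|V_{|\omega|}y\|$ by (iii). Since $\int t^{-2}\,d\omega/r\le C$, Cauchy–Schwarz gives
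$$\|V_rp(s)\|^2\lesssim\int_{\mathbb R}t^{-2}\,\|V_{|\omega|}p(i\omega)\|^2\,\frac{d\omega}r .$$
Integrate over $\Gamma$, using $\int_\Gamma t^{-2}|ds|/|s|\le C$ for each $\omega$. The uniform measure on the circle is $d\omega/(\pi(1+\omega^2))$, and $W_{|\omega|}^2\lesssim S(i\omega)^{-1}$ by (i). This proves (11).

If $q\in H^2_-$ is a trigonometric polynomial, then $q^*$ extends from the circle as a row polynomial in $z$. The same proof gives $\int_\Gamma\|q^*(s)V_{|s|}\|^2|ds|\lesssim\|q\|_*^2$.

**Step 2: moving the contour.** By density it suffices to check (2) for trigonometric polynomials. We have
$$\langle q,Bp\rangle_*=\frac1{2\pi i}\oint q^*S^{-1}Bp\,\frac{dz}z .$$
The region between the circle and the image of $\Gamma$ corresponds to points of $\Omega$ and excludes $z=0$. So the contour can be moved to $\Gamma$, where $|dz/z|\lesssim|ds|/(1+|s|^2)$. Then (10), Step 1 and Cauchy–Schwarz give the first inequality of (2), with $\eta\lesssim\max_\Sigma|B|$.

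For the second inequality, $q_g^*$ extends as $g^*\Phi(s)F$. By (10), the same argument applies once we note that
$$\int_\Gamma\frac{|g|_{|s|}^2\,|ds|}{1+|s|^2}\lesssim\int_0^\infty\frac{|g|_r^2\,dr}{1+r^2}\le\pi\|g\|^2 .$$
Here (iii) compares the two arcs of $\Gamma$ with the intervals $[r_0,2r_0]$ and $[r_1,2r_1]$.

**Step 3: the ladder.** Differentiation in $\beta$ verifies that, for $\beta,\beta'\in[0,\pi]$,
$$\int_{\mathbb R}\ln\frac{\cosh t-\cos\beta}{\cosh t-\cos\beta'}\,dt=\beta(2\pi-\beta)-\beta'(2\pi-\beta').\tag{12}$$
The smooth of rate $2a/(1+a)$ contributes the factor $|s-a|/|s+a|$ to $|B|$. For $s\in\Sigma$,
$$\ln\left|\frac{s+a}{s-a}\right|\ge f\big(\ln(|s|/a)\big),\qquad f(t)=\operatorname{artanh}\frac{\sin\delta}{\cosh t}.$$
The function $f$ is even and unimodal, and $\int f=\pi\delta$ by (12).

The sum of a nonnegative unimodal function over a lattice of spacing $1/\nu$ differs from $\nu$ times its integral by at most its supremum. So the infinite ladder $a=e^{j/\nu}$ would contribute at least $\nu\pi\delta-f(0)$ to $-\ln|B(s)|$.

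Let $u=\ln(T'/|s|)\ge-\ln8$. The omitted points above $T'$ account for at most
$$f(0)+\nu\int_u^\infty f\le f(0)+C\nu e^{-|u|}\sin\delta .$$
Each added point in $[T'/2,T']$ contributes at least $\frac12e^{-|u|}\sin\delta$. So the added points make up for the last term when the integer $C_0$ is large. The lower end is symmetric. Hence
$$\max_\Sigma|B|\le e^{3f(0)-\nu\pi\delta}\lesssim e^{-\nu\pi\delta}.$$
The choice of $\nu$ in Algorithm 1 makes $4\eta\le\varepsilon$, and Lemma 2 applies. The bank has at most $\nu(\ln(TT')+C)$ smooths. $\blacksquare$

## E Proof of Theorem 2

The upper bounds follow from Theorem 1 and Lemma 1. For the first two rows take $\delta$ arbitrarily close to $\gamma$, and for the third take $\delta=\gamma/2$. Two-state chains are reversible, so it suffices to prove the lower bounds using HMMs from the first class.

Fix $\theta\in(0,1/10]$. For $k\ge3$ define $\varphi\in(0,\pi/2)$ by $\tan\varphi=(1+3\theta)\tan(\pi/k)$. For $k=2$ put $\varphi=\pi/2$. In both cases $\pi/k\le\varphi\le(1+3\theta)\pi/k$. Call $s$ *admissible* if
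$$4/\tau\le\mathrm{Re}\,s\le c_0\theta/k^2,\qquad|\mathrm{Im}\,s|=\cot\varphi\cdot\mathrm{Re}\,s .$$

**Step 1: an HMM for each admissible point.** Write $\mu=(1-s)/(1+s)=e^{-b-iy}$. Then $b$ and $y$ equal $2\,\mathrm{Re}\,s$ and $2\,\mathrm{Im}\,s$ up to factors $1+O(|s|^2)$. Put $a=b/(1+\theta)$ and $\lambda=e^{-a-iy}$. For small $c_0$ we have $|y|\le a\cot(\pi/k)$ and $a\ge2/\tau$.

Let $\chi(h)=e^{2\pi ih/k}$ on $\mathbb Z_k$. The bound on $y$ gives rates $\beta_\pm\ge0$ with
$$\beta_+(1-\chi(1))+\beta_-(1-\chi(-1))=a+iy,\qquad\beta_++\beta_-=\frac{a}{1-\cos(2\pi/k)}\le\frac12 .$$
Let $Q$ step by $\pm1$ at rates $\beta_\pm$. Then $e^Q$ is lazy and $e^Q\chi=\lambda\chi$. It is circulant, and its nontrivial eigenvalues have modulus at most $e^{-a}$. So its relaxation time is at most $\tau$.

The emitted word equals the state with probability $\kappa$, and is otherwise uniform on $\mathbb Z_k$. Choose $\kappa$ by
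$$\frac{\kappa^2}{1-\kappa^2}=\frac{\cosh b-\cosh a}{\sinh a}\in[\theta a,2\theta a].$$

Use the indicator dictionary and the label $Y=\chi(H_0)$. Definition 1 extends to complex labels by taking real and imaginary parts. By rotational symmetry, every other character of the words is uncorrelated with $Y$ and with the process $\chi(w_t)$. So only this scalar process matters. Its spectral density is
$$S(z)=1-\kappa^2+\kappa^2\frac{1-|\lambda|^2}{|1-\lambda z|^2}=\text{const}\cdot\frac{|1-\mu z|^2}{|1-\lambda z|^2}\in[\tfrac12,2].$$

The optimal filter $c\in H^2$ is determined by the normal equations, which say that the $H^2$ part of $Sc$ is $\kappa/(1-\lambda z)$. A multiple of $1/(1-\mu z)$ solves them. They also give
$$\|c\|_2\ge\frac{\kappa}{2\sqrt{1-|\lambda|^2}}\ge c_0\sqrt\theta .$$
Let $V\subset H^2$ be the complex span of an $\varepsilon$-sufficient bank of size $m$. With $e_s=\sqrt{1-|\mu|^2}/(1-\mu z)$, we conclude that
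$$\varepsilon\ge c_0\sqrt\theta\;\mathrm{dist}(e_s,V)\quad\text{for every admissible }s.\tag{13}$$

**Step 2: the vectors $e_s$ need many dimensions.** Let $0<h\le1$. Take admissible points on both rays, with $\ln\mathrm{Re}\,s$ spaced by $h$. For $k=2$ use the single ray with spacing $h/2$. This gives points $s_1,\dots,s_N$ with
$$N\ge(2/h)\ln(c_0\theta\tau/k^2).$$

The Gram matrix $G$ of the $e_{s_i}$ is a normalized Cauchy matrix. The Cauchy inversion formula gives
$$|G_{ij}|=\frac{2\sqrt{\mathrm{Re}\,s_i\,\mathrm{Re}\,s_j}}{|s_i+\bar s_j|},\qquad|(G^{-1})_{ij}|=\frac{|G_{ij}|}{\Delta_i\Delta_j},\qquad\Delta_i=\prod_{j\ne i}\left|\frac{s_i-s_j}{s_i+\bar s_j}\right|.$$
Points at logarithmic distance $t$ have $|G_{ij}|\le1/\cosh(t/2)$. So the row sums of $|G|$ are at most $C/h$.

A point at logarithmic distance $t$ from $s_i$ contributes to $-\ln\Delta_i$ the amount
$$\tfrac12\ln\frac{\cosh t-\cos2\varphi}{\cosh t-1}\quad\text{(same ray)},\qquad\tfrac12\ln\frac{\cosh t+1}{\cosh t+\cos2\varphi}\quad\text{(other ray)}.$$
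Both functions decrease in $|t|$. By (12), their integrals are $2\pi\varphi-2\varphi^2$ and $2\varphi^2$. For $k\ge3$ the second is at most $-\ln\cos\varphi\le C$. Hence $-\ln\Delta_i\le2\pi\varphi/h+C$. For $k=2$ the single ray gives the same bound. Therefore
$$\lambda_{\min}(G)\ge c_0h\,e^{-4\pi\varphi/h}.$$

By the Eckart–Young theorem, $\sum_i\mathrm{dist}(e_{s_i},V)^2\ge(N-m)\lambda_{\min}(G)$. If $m\le(1-\theta)N$, then (13) implies
$$\varepsilon\ge c_0\theta\sqrt h\,e^{-2\pi\varphi/h}.\tag{14}$$

Take $h=2\pi\varphi/((1-\theta)\ln(1/\varepsilon))$. Then (14) fails once $\varepsilon$ is small in terms of $k$ and $\theta$ alone. Thus
$$m\ge\frac{(1-\theta)^2}{1+3\theta}\cdot\frac k{\pi^2}\,\ln\frac{c_0\theta\tau}{k^2}\,\ln\frac1\varepsilon .$$
As $\theta$ is arbitrary, this proves the first two rows.

For the third row take $\theta=1/10$ and $h=8\pi\varphi/\ln(1/\varepsilon)$. Then (14) fails for all $\varepsilon\le1/(Ck)$, and $N\ge c_0k\ln\tau\ln(1/\varepsilon)$ when $\tau\ge Ck^3$. $\blacksquare$

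## F Proofs of Theorem 3 and Proposition 1

**Theorem 3.** Here $\Phi$ and $S$ are again functions of $z$. Let $U$ be the set of roots of unity of order at most $k$. It has at most $k^2$ points, separated by angles of at least $2\pi/k^2$. Diagonalizing each cycle as in Section A shows that the numerical range of $P$ lies in the convex hull of $U$.

For $|z|=1$ write $z=z_0e^{i\omega}$, with $z_0$ a nearest point of $U$. Put $D=I-zP$ and $X_z=\mathrm{Re}\,D$. Then
$$2X_z=I-P^*P+D^*D,\qquad2\|D^{-1}a\|_{X_z}^2=\langle a,(\Phi(z)+I)a\rangle.\tag{15}$$
We claim that
$$\|D^{-1}\|_{X_z}\le\frac{Ck^2}{|\omega|+\tau^{-2}}.\tag{16}$$

For a unit vector $u$ we have $\frac12\le\|u-z^\tau P^\tau u\|\le\tau\|Du\|$. So $X_z\succeq I/(8\tau^2)$ by (15). The numerical range also gives $X_z\succeq(1-\cos\omega)I$. Inequality (9) holds for any matrix with positive definite real part. Applied to $D$, it proves (16) when $|\omega|\le\tau^{-2}$ or $|\omega|\ge\pi/(2k^2)$.

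In the remaining range write $D=e^{i\omega}(M_0+s)$, with $M_0=I-z_0P$ and $s=e^{-i\omega}-1$. The matrix $M_0$ satisfies the first condition of (4) with angle $\pi/k^2$. Hence
$$X_z=\mathrm{Re}(e^{i\omega}M_0)+(1-\cos\omega)I$$
is within absolute factors of $X_{z_0}+\omega^2I$. The operator $(M_0+s)^{-1}$ has norm at most $Ck^2/|\omega|$ for $\|\cdot\|_{X_{z_0}}$, by (7). The same bound holds in the ordinary norm, because $-s$ is at distance at least $c_0|\omega|/k^2$ from the numerical range of $M_0$. This proves (16).

Put $\ell(z)=c_0\sigma k^{-2}(|\omega|+\tau^{-2})$, and let $|\zeta-z|\le\ell(z)$. Since $I-\zeta P=(\zeta/z)(D+z/\zeta-1)$, for small $c_0$ (16) gives
$$(I-\zeta P)^{-1}=(I+\Delta)D^{-1},\qquad\|\Delta\|_{X_z}\le\sigma/12 .$$
The same holds with $1/\bar\zeta$ in place of $\zeta$. By (1) and (15),
$$|\langle a,(\Phi(\zeta)-\Phi(z))a\rangle|\le\tfrac\sigma4\langle a,(\Phi(z)+I)a\rangle .$$
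On the circle $\|\Phi\|\le4\tau$ and $S+I\preceq(2/\sigma)S$. It follows that $\|\Phi(\zeta)\|\le C\tau$ and $\|S(\zeta)^{-1}\|\le2/\sigma$.

Now move the integrals in (2) to the curve $\Gamma'=\{(1-\ell(z))z:|z|=1\}$, which has length at most $C$. On this curve
$$\|p(\zeta)\|\le\frac{\|p\|_2}{\sqrt{\ell(z)}}\le2\sqrt{\tau/\ell(z)}\;\|p\|_*,$$
and likewise for $q^*$. So (2) holds with $\eta\le(k\tau/\sigma)^C\max_{\Gamma'}|B|$. The hypotheses are unchanged by time reversal.

Since $\ell$ is 1-Lipschitz, $\Gamma'$ splits into at most
$$C\oint\frac{|dz|}{\ell(z)}\le C\sigma^{-1}k^4\ln\tau$$
arcs, on each of which $|\zeta-\zeta'|/|1-\bar\zeta'\zeta|\le1/2$ for all pairs of points. Place $\lceil C\ln(k\tau/(\sigma\varepsilon))\rceil$ distinct decays on each arc, and add their conjugates. Then $4\eta\le\varepsilon$, and Lemma 2 finishes the proof. $\blacksquare$

**Proposition 1.** Let $\xi_t$ be independent uniform signs, and let the state and the word both be $(\xi_t,\xi_{t-1},\xi_{t-2})$. Choose $N$ equally spaced angles $\theta_i\in[\pi/3,2\pi/3]$. Consider the dictionaries
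$$x_t=\xi_t-2\cos\theta_i\,\xi_{t-1}+\xi_{t-2}.$$
The polynomial $f_i(z)=1-2z\cos\theta_i+z^2$ is outer, so $\xi_0\in\mathcal P_0$. The span of an $\varepsilon$-sufficient bank therefore contains some $c_i$ with $\|f_ic_i-1\|_2\le\varepsilon$.

Let $w=c_0/N^2$, and let $E_{ij}$ be the average of $e^{\mathrm i\omega}c_i(e^{\mathrm i\omega})$ over $\omega\in[\theta_j+w,\theta_j+2w]$. On each such interval the average of $|f_ic_i-1|$ is at most $C\varepsilon/\sqrt w$. This is as small as we wish if $N$ is a small multiple of $1/\varepsilon$.

Since $e^{-\mathrm i\omega}f_i(e^{\mathrm i\omega})=2(\cos\omega-\cos\theta_i)$, we get $|E_{ii}|\ge1/(Cw)$, and $|E_{ij}|\le CN$ for $i\ne j$. For small $c_0$ the matrix $E$ is strictly diagonally dominant. So the $c_i$ are linearly independent, and the bank has size at least $N$. $\blacksquare$

## G Proofs of Proposition 2 and Corollary 1

**Proposition 2.** Put $y=(z+1/z)/2$, and let $E_\lambda$ be the spectral projections of $P$. Then
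$$S=\sum_\lambda\frac{1-\lambda^2}{1+\lambda^2-2\lambda y}\,F^*E_\lambda F .$$
For $\mathrm{Im}\,y>0$, each coefficient with $\lambda>0$ has positive imaginary part, and the coefficient for $\lambda=0$ is 1. So $S$ is invertible there, and $-S^{-1}$ has nonnegative imaginary part. Also $S\succ0$ for real $y<y_\rho:=(\rho+1/\rho)/2$.

Thus $-S^{-1}$ is a rational Herglotz function of the form
$$-S^{-1}=R+R_0y+\sum_{i\ge1}\frac{R_i}{y_i-y},\qquad R_0,R_i\succeq0,\quad y_i\ge y_\rho .$$
Write $y_i=(\mu_i+1/\mu_i)/2$ with $\mu_i\in(0,\rho]$, and put $\mu_0=0$. For $j\ge1$, the Fourier coefficients of $-S^{-1}$ of order $\pm j$ are then $\sum_{i\ge0}N_i\mu_i^{j-1}$, for some $N_i\succeq0$.

For $p\in H^2$ let $\tilde p(z)=z^{-1}p(1/z)$. This maps $H^2$ onto $H^2_-$, and it preserves $\|\cdot\|_*$ because $S(1/z)=S(z)$. We have
$$\langle\tilde p_1,p_2\rangle_*=-\sum_ip_1(\mu_i)^*N_i\,p_2(\mu_i).$$
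Taking $p_1=p_2=p$ shows that $\sum_ip(\mu_i)^*N_ip(\mu_i)\le\|p\|_*^2$. Taking $p_2=Bp$ and applying Cauchy–Schwarz gives the first inequality of (2), with the stated $\eta$. Hence (3) holds.

A label $Y\in\mathcal F_1$ is represented by some $c_Y\in H^2_-$. In the notation of Lemma 2,
$$e^2=\int(q+Bp)^*c_Y=\int q^*c_Y\le\|q\|_*\|Y\|\le\frac{\eta\,e}{\sqrt{1-\eta^2}}\|Y\|.$$
The argument also covers a window, for which $B=z^h$. $\blacksquare$

**Corollary 1.** Use the Vovk–Azoury–Warmuth forecaster [15] with penalty $\beta$. For features $v_t\in\mathbb R^D$ and labels in $[-1,1]$, its regret against any weight vector $\vartheta$, on every sequence, is at most
$$\beta\|\vartheta\|^2+D\ln\Big(1+\sum_t\frac{\|v_t\|^2}{\beta D}\Big).$$

Apply Theorem 1 with $\gamma=\pi/(2k)$, $\delta=\gamma/2$ and $\varepsilon=1/(2\sqrt n)$. This gives $m=O(k\ln\tau\ln(kn))$ smooths. Use three kinds of features, so that $D\le md+m+1$:

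- the outputs of an $\ell^2$-orthonormal basis of the bank, started from zero at the beginning of the text;
- a constant;
- an orthonormal basis in $\mathbb R^n$ for the span of the sequences $(\lambda_j^t)_{t\le n}$.

The best affine predictor from the stationary smooths has total excess loss at most $n\varepsilon^2\le1$. Its dependence on the words before the text begins is a combination of the sequences $\lambda_j^t$. It therefore equals $\vartheta^\top v_t$ for some random $\vartheta$.

By Section A, $\|P\|^2\le1-1/\tau$. So (1) gives $I/(4\tau)\preceq S\preceq4\tau I$. The predictor's filter thus has squared $\ell^2$ norm at most $4\tau$, and each tail of it has output variance at most $16\tau^2$. Hence
$$\mathbb E\|\vartheta\|^2\le Cn\tau^2,\qquad\mathbb E\sum_t\|v_t\|^2\le4\tau nD .$$
With $\beta=1/(n\tau^2)$, Jensen's inequality bounds the expected regret by $O(md\ln(n\tau))$. $\blacksquare$
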